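# The worst-case error of random coordinate descent in open multi-agent systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how closely the Random Coordinate Descent algorithm (RCD) tracks the solution of a resource allocation problem when agents are replaced at random. There are $n$ agents on a complete graph, their costs have condition number $\kappa$, and on average $\rho$ replacements occur per update. For a bounded budget per agent, we prove that the asymptotic mean squared error is at most of order $n\kappa\min\{1,\rho\kappa\min(n,\kappa)\}$. This bound is linear in $n$ for large systems and stays bounded as $\rho$ grows, whereas earlier analyses give bounds at least quadratic in both. We prove a matching lower bound for all parameters in dimension at least two, and for all $n\ge\kappa$ in dimension one. For scalar costs with $3\le n<\kappa$ the order is different, and we determine it except when $1/\kappa<\rho<1$.

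## I. Introduction

In the resource allocation problem, $n$ agents with local costs $f_i:\mathbb R^d\to\mathbb R$ share a budget $b\in\mathbb R^d$ at the smallest total cost:

$$\min_{x\in\mathbb R^{nd}} f(x)=\sum_{i=1}^n f_i(x_i)\qquad\text{subject to}\qquad\sum_{i=1}^n x_i=b.\tag{1}$$

A typical instance is the dispatch of a power demand among generators. The problem can be solved by distributed gradient methods [4], or by Necoara's RCD algorithm [3], in which a single random pair of agents trades resource at each iteration.

In an *open* system, agents are replaced while the algorithm runs, so the solution $x^{*,k}$ depends on the time $k$. Performance is then measured by the error $C^k=\|x^k-x^{*,k}\|^2$ of the estimate $x^k$. Suppose that each event is an update with probability $p_U$ and a replacement with probability $p_R=1-p_U$, and let $\rho=p_R/p_U$. For $d=1$ and the complete graph, Monnoyer de Galland, Vizuete, Hendrickx, Frasca and Panteley [1, Theorem 1] proved

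$$\mathbb E C^{k+1}\le\Big(2-p_U\big(1+\tfrac1{(n-1)\kappa}\big)\Big)\mathbb E C^k+\Gamma,\qquad \Gamma=8p_Rn\kappa\Big(1+\tfrac1{\sqrt\kappa}+\tfrac{|b|}n\Big)^2.\tag{2}$$

This bounds the asymptotic error only if $\rho<1/((n-1)\kappa)$. However, if each agent communicates and leaves at rates that do not depend on the size of the system, then $\rho$ does not decrease with $n$.

We determine the order of the worst-case asymptotic error. For $\|b\|=O(n)$ it is

$$\Theta\Big(n\kappa\,\min\big\{1,\ \rho\kappa\min(n,\kappa)\big\}\Big)\tag{3}$$

whenever $d\ge2$ or $n\ge\kappa$. Theorem 1 gives the upper bound, which holds without restriction and contains (2). Theorem 2 gives the lower bound. Both have explicit constants and cover every $b$. Theorem 3 treats scalar costs with $n<\kappa$, where one range of $\rho$ remains open.

### A. State of the art

The closest result is the journal version [2] of [1]. It allows general graphs, weights and dimensions. In our setting, with $\|b\|=O(n)$, it shows that one replacement moves the minimizer by at most $M$, where $M^2$ has order $\kappa\min(n,\kappa)$ [2, Proposition 2]. It then combines $M$ with the contraction of the closed system, as is usual in time-varying optimization. On the complete graph, this argument gives an asymptotic bound of order

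$$M^2\big(\rho n\kappa+(\rho n\kappa)^2\big).\tag{4}$$

The ratio of (4) to (3) has order $(1+\rho n\kappa)(1+\rho\kappa\min(n,\kappa))$. For example, when $\rho=1$ and $n\ge\kappa$, the bound falls from $n^2\kappa^4$ to $n\kappa$.

A quadratic term as in (4) is unavoidable for gradient descent when the minimizer can drift arbitrarily [7]. Two facts remove it here. First, the displacements caused by different agents are far from aligned, so their mean is much shorter than the largest possible displacement. Second, the iterates stay bounded in mean square however the costs change. Hendrickx and Rabbat [5] proved a deterministic bound of the second kind for decentralized gradient descent. We borrow their idea of measuring distances from a fixed center, and we adapt their pair of tilted quadratics in one of our lower bounds.

Other work concerns different models or metrics. The regret of RCD is bounded in [6] when all local costs have the same minimizer and arriving agents are reinitialized. Gossip averaging under replacements is analyzed in [8], operator methods for open systems in [9], and open allocation with temporally coupled quadratic costs in [10].

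## II. Problem statement

Let $n\ge2$. We write $x=(x_1,\dots,x_n)\in\mathbb R^{nd}$ and use the Euclidean norm. Let $S_b=\{x:\sum_ix_i=b\}$. The orthogonal projector onto $S_0$ is denoted by $P$; it subtracts from each block the average of the blocks.

### A. Resource allocation problem

**Assumption 1.** Every local cost is differentiable, $\alpha$-strongly convex and $\beta$-smooth, and its minimizer $\mu_i$ satisfies $\|\mu_i\|\le1$.

We call such costs *admissible* and set $\kappa=\beta/\alpha$. Dividing all costs by $\beta$ changes neither the minimizers nor the iterates below, so we take $\beta=1$.

If $u$ is the difference of two points and $w$ is the corresponding difference of gradients, of $f_i$ or of $f$, then [11, Section 2.1]

$$\|u\|^2+\kappa\|w\|^2\le(\kappa+1)\langle u,w\rangle,\tag{5}$$

$$\langle u,w\rangle\ge\max\{\|w\|^2,\ \|u\|^2/\kappa\}.\tag{6}$$

The solution $x^*$ of (1) is the point of $S_b$ at which all the local gradients are equal.

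### B. Random Coordinate Descent algorithm

When the pair $\{i,j\}$ updates, agent $i$ transfers the amount $\frac12(\nabla f_i(x_i)-\nabla f_j(x_j))$ to agent $j$. Equivalently,

$$x^+=x-Q^{ij}\nabla f(x),$$

where $Q^{ij}$ is the orthogonal projector onto the vectors of $S_0$ supported on blocks $i$ and $j$. For a uniformly chosen pair,

$$\mathbb E\,Q^{ij}=P/(n-1).\tag{7}$$

### C. Function replacement

An arriving agent inherits the label and the estimate of the agent it replaces, and brings a new admissible cost.

**Assumption 2.** Each event is independent of the past. With probability $p_U\in(0,1)$ it is the update of a uniformly chosen pair. Otherwise it is the replacement of a uniformly chosen agent.

The *rule* that selects the new cost may be randomized, and may depend on the time, the label and the whole past. We may thus regard $n$ candidate costs, one per label, as chosen before each event. The initial costs and $x^0\in S_b$ are deterministic. We study

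$$\mathcal E_d=\sup\ \limsup_{k\to\infty}\mathbb E C^k,$$

where the supremum is over initial conditions and rules. Throughout, we use

$$B=1+\frac{\|b\|}n,\qquad D=2+(\kappa-1)B,\qquad R^2=\frac{nD^2}{\kappa},$$

$$m=\min(n,\kappa),\qquad\sigma=\frac mn,\qquad\tau=\rho\kappa m,\qquad a=\frac1{(n-1)\kappa}.$$

Since $\kappa+1\le D\le\kappa B+1$, the quantity $R^2$ has order $n\kappa$ when $\|b\|=O(n)$.

## III. Convergence of RCD in closed system

Part (i) below is the contraction of [1, Proposition 1], and part (ii) refines [1, Proposition 2]. Part (iii) is the new ingredient: it controls a quantity that replacements do not affect.

**Proposition 1.** *For admissible costs, $x\in S_b$ and a uniformly chosen pair,*

1. *(i)* $\ \mathbb E\|x^+-x^*\|^2\le(1-a)\|x-x^*\|^2$;
2. *(ii)* $\ \|Px^*\|\le R$;
3. *(iii)* $\ \mathbb E\|Px^+\|^2\le(1-a)\|Px\|^2+\frac32aR^2$.

*Proof.* Let $g=P\nabla f(x)$. By (7), every $z\in S_b$ satisfies

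$$\mathbb E\|x^+-z\|^2=\|x-z\|^2-\frac{G(z)}{n-1},\qquad G(z):=2\langle g,x-z\rangle-\|g\|^2.\tag{8}$$

With $w=\nabla f(x)-\nabla f(x^*)$ we have $g=Pw$. Hence (6) gives

$$G(x^*)\ge2\langle w,x-x^*\rangle-\|w\|^2\ge\|x-x^*\|^2/\kappa,$$

which proves (i).

Put $v=P(x-\mu)$ and $\nu=P\mu$, so that $\|\nu\|^2\le n$. Let $c$ and $\gamma$ be the averages of the blocks of $x-\mu$ and of $\nabla f(x)$. Then $\|c\|\le B$. Apply (5) to the points $x$ and $\mu$, and split each vector along $S_0$ and $S_0^\perp$:

$$\begin{aligned}\|v\|^2+\kappa\|g\|^2-(\kappa+1)\langle g,v\rangle&\le n\big((\kappa+1)\langle\gamma,c\rangle-\|c\|^2-\kappa\|\gamma\|^2\big)\\&\le\frac{n(\kappa-1)^2B^2}{4\kappa}\le\frac{R^2}4.\end{aligned}\tag{9}$$

The second step maximizes over $\gamma$. At $x=x^*$ we have $g=0$, so $\|v\|\le R/2$. Also $\|\nu\|\le\sqrt n\le R/2$, because $D^2\ge4\kappa$. This proves (ii).

For (iii), take $z=(b/n,\dots,b/n)$, so that $x-z=Px=v+\nu$. Multiply (9) by $2/\kappa$, combine it with the definition of $G$, and then minimize over $g$:

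$$\begin{aligned}G(z)&\ge\|g\|^2+2\langle g,\nu-v/\kappa\rangle+\tfrac2\kappa\|v\|^2-\tfrac{R^2}{2\kappa}\\&\ge-\|\nu\|^2+\tfrac2\kappa\langle\nu,v\rangle+\big(\tfrac2\kappa-\tfrac1{\kappa^2}\big)\|v\|^2-\tfrac{R^2}{2\kappa}\\&\ge\tfrac1\kappa\Big(\|v+\nu\|^2-(\kappa+1)\|\nu\|^2-\tfrac{R^2}2\Big).\end{aligned}$$

Since $(\kappa+1)n\le R^2$, we obtain $G(z)\ge(\|Px\|^2-\frac32R^2)/\kappa$. Now (8) gives (iii). ∎

## IV. Convergence of RCD in open system

### A. Impact of replacements on the error

Fix the current costs and one candidate cost for each label. Let $\Delta^i$ be the displacement of the minimizer if agent $i$ is replaced.

**Proposition 2.** *For every $i$ we have $\|\Delta^i\|\le D(1+\sqrt{\kappa/n})$. Moreover,*

$$\|\Delta^i\|^2\le4\sigma R^2,\qquad\Big\|\frac1n\sum_{i=1}^n\Delta^i\Big\|^2\le4\sigma^2R^2.\tag{10}$$

*Proof.* Let $\lambda$ be the common local gradient at $x^*$. By (6),

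$$n\|\lambda\|^2\le\sum_j\langle\lambda,x_j^*-\mu_j\rangle\le nB\|\lambda\|,$$

so $\|\lambda\|\le B$.

Inequality (5) can be written as $\|u-\frac{\kappa+1}2w\|\le\frac{\kappa-1}2\|w\|$. Therefore the point at which an admissible cost has gradient $\lambda$ lies within distance $1+\frac{\kappa-1}2B=D/2$ of $\frac{\kappa+1}2\lambda$. Write this point as $x_i^*+r_i$ for the $i$th candidate. Then $\|r_i\|\le D$.

Let $\hat r^i\in\mathbb R^{nd}$ have $r_i$ in block $i$ and zeros elsewhere, and write $\Delta^i=\hat r^i+u^i$. After the replacement, all local gradients equal $\lambda$ at $x^*+\hat r^i$, and they all equal some $\lambda+\zeta$ at $x^*+\Delta^i$. The blocks of $u^i$ sum to $-r_i$. Applying (5) to these two points gives

$$\|u^i\|^2\le(\kappa+1)D\|\zeta\|-n\kappa\|\zeta\|^2\le\frac{(\kappa+1)^2D^2}{4n\kappa}\le\frac{\kappa D^2}n.$$

This proves the first claim. The vectors $\hat r^i$ are mutually orthogonal, so

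$$\Big\|\frac1n\sum_i\Delta^i\Big\|\le\frac D{\sqrt n}+D\sqrt{\frac\kappa n}\le2D\sqrt{\frac\kappa n}.$$

If $n\ge\kappa$, then $\sigma=\kappa/n$ and $\sigma R^2=D^2$, so (10) follows. If $n<\kappa$, then $\sigma=1$, and (10) follows from $\|\Delta^i\|\le2R$, which is a consequence of Proposition 1(ii). ∎

### B. Convergence rate

**Theorem 1.** *Under Assumptions 1 and 2, for every $d\ge1$, $\eta>0$ and $k\ge0$,*

$$\mathbb E C^{k+1}\le(1-p_Ua+\eta p_R)\,\mathbb E C^k+4p_R\sigma\Big(1+\frac\sigma\eta\Big)R^2.\tag{11}$$

*Furthermore,*

$$\mathbb E C^k\le\big(1-\tfrac12p_Ua\big)^kC^0+8\tau(1+2\tau)R^2,\tag{12}$$

$$\sqrt{\mathbb E C^k}\le R+\sqrt{(1-p_Ua)^k\|Px^0\|^2+\tfrac32R^2}.\tag{13}$$

*In particular, for every replacement rate,*

$$\mathcal E_d\le R^2\min\{5,\ 14\tau\}.\tag{14}$$

*Proof.* Condition on the past and on the candidates, and let $y=x^k-x^{*,k}$. If the next event is an update, the expected error is at most $(1-a)\|y\|^2$. If it is a replacement, then by (10) the expected error is

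$$\|y\|^2-2\Big\langle y,\frac1n\sum_i\Delta^i\Big\rangle+\frac1n\sum_i\|\Delta^i\|^2\le(1+\eta)\|y\|^2+\frac{4\sigma^2R^2}\eta+4\sigma R^2.$$

Averaging the two cases proves (11).

For $\eta=a/(2\rho)$, the recursion (11) has rate $1-p_Ua/2$. Its fixed point is $8t(1+2t)R^2$, where $t=\rho\sigma/a\le\tau$. This proves (12).

Replacements leave $Px^k$ unchanged, so Proposition 1(iii) gives

$$\mathbb E\|Px^{k+1}\|^2\le(1-p_Ua)\,\mathbb E\|Px^k\|^2+\tfrac32p_UaR^2.$$

Proposition 1(ii) gives $\sqrt{C^k}\le\|Px^k\|+R$, and (13) follows from Minkowski's inequality.

Finally, (13) yields $\mathcal E_d\le(1+\sqrt{3/2})^2R^2\le5R^2$, which proves (14) for $\tau\ge3/8$. For $\tau\le3/8$, (12) also yields $\mathcal E_d\le14\tau R^2$. ∎

For $\eta=1$, the coefficient in (11) is the one in (2), and the additive term is at most $8p_R\sigma R^2\le\min\{1,\kappa/n\}\,\Gamma$. Thus Theorem 1 implies (2) for all parameters.

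**Remark 1 (other graphs).** The upper bound extends to connected graphs, in the norm introduced in [2]. Let $L=\mathbb E\,Q^{ij}$ have extreme eigenvalues $0<\lambda_-\le\lambda_+$ on $S_0$. Use the update $x^+=x-hQ^{ij}\nabla f(x)$ with $h=\lambda_-/\lambda_+$, and set $\|y\|_*^2=\lambda_-\langle y,L^\dagger y\rangle\le\|y\|^2$. Since $\mathbb E\|Q^{ij}\nabla f(x)\|_*^2\le\lambda_+\|g\|^2$, identity (8) is replaced by

$$\mathbb E\|x^+-z\|_*^2\le\|x-z\|_*^2-h\lambda_-G(z).$$

Our bounds on $G$, $Px^*$ and $\Delta^i$ do not involve the graph. The same proof, with $a=h\lambda_-/\kappa$, therefore gives $\limsup_k\mathbb E\|x^k-x^{*,k}\|_*^2\le R^2\min\{5,14\rho\sigma/a\}$.

### C. Tightness analysis

Two agents with the same cost have the same optimal allocation, so any gap between their estimates contributes to the error. We construct situations in which a replacement leaves a large gap that closes slowly.

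Fix admissible costs $\bar f_1,\dots,\bar f_n$ with solution $\bar x$, and an admissible cost $\varphi$. A *test run* starts from $(\bar f,\bar x)$ and gives the cost $\varphi$ to every arriving agent. For a horizon $T$, let $\mathcal G$ record the types of the first $T$ events and the labels of the replaced agents. Let $N$ be the number of updates among these events. Given $\mathcal G$, the costs are deterministic and the updating pairs are independent and uniform.

**Proposition 3.** *Consider $s$ disjoint groups of agents, each made of an anchor $o$ with $\bar f_o=\varphi$ and of $\ell\ge1$ other members. Let $z_0>0$. Suppose that, for every $T$ and every group, if one of the $\ell$ members is replaced by time $T$ in the test run, then the first such member $j$ satisfies*

$$\big\|\mathbb E[x_o^T-x_j^T\mid\mathcal G]\big\|\ge(1-a)^Nz_0.\tag{15}$$

*Then*

$$\mathcal E_d\ge\frac{sz_0^2}{2\mathrm e}\cdot\frac{\rho\kappa\ell}{4+\rho\kappa\ell}.\tag{16}$$

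*Proof.* We first bound the error in a test run. Agents $o$ and $j$ both hold $\varphi$ at time $T$, so together they contribute at least $\frac12\|x_o^T-x_j^T\|^2$ to $C^T$. Put

$$q=p_R\ell/n,\qquad\delta=p_U\big(1-(1-a)^2\big),\qquad\omega=q+\delta<1.$$

Let $F$ be the event that one of the $\ell$ members of a given group is replaced by time $T$. By Jensen's inequality and the independence of the events,

$$\mathbb E C^T\ge\frac{sz_0^2}2\,\mathbb E\big[(1-a)^{2N}\mathbf 1_F\big]=\frac{sz_0^2}2\big((1-\delta)^T-(1-\omega)^T\big)\ge\frac{sz_0^2}2\,Tq(1-\omega)^{T-1}.$$

Choose $T=\lfloor1/\omega\rfloor$. The function $t\mapsto Tt(1-t)^{T-1}$ increases on $[0,1/T]$, and $1/(T+1)<\omega\le1/T$. Hence

$$T\omega(1-\omega)^{T-1}\ge\Big(\frac T{T+1}\Big)^T\ge\frac1{\mathrm e}.$$

Also $\delta\le2ap_U\le4p_U/(n\kappa)$, so $q/\omega\ge\rho\kappa\ell/(4+\rho\kappa\ell)$. Thus $\mathbb E C^T$ is at least the right-hand side of (16).

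It remains to reproduce this error at arbitrarily late times. Alternate *reset phases*, in which an agent arriving with label $i$ receives $\bar f_i$, with *test phases* of length $T$, in which it receives $\varphi$.

In a reset phase of unlimited length, every label is almost surely replaced, and then $x^k\to\bar x$ in probability by Proposition 1(i). We can therefore choose deterministic lengths for the reset phases, one after another, with the following property. With probability at least $1-1/p$, the $p$th test phase starts with the costs $\bar f$ and with $\|x-\bar x\|\le1/p$.

On that event, compare the phase with the test run driven by the same events. The costs coincide and each update is $2$-Lipschitz, so the final estimates differ by at most $2^T/p$. The expected error at the end of the phase is thus at least

$$(1-1/p)\,\mathbb E\big(\sqrt{C^T}-2^T/p\big)_+^2,$$

where $C^T$ refers to the test run. This tends to $\mathbb E C^T$ as $p\to\infty$. ∎

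**Theorem 2.** *Under Assumptions 1 and 2, if $d\ge2$ or $n\ge\kappa$, then for every $b$ and every $\rho>0$,*

$$\frac1{3600}\,R^2\min\{1,\tau\}\ \le\ \mathcal E_d\ \le\ 14\,R^2\min\{1,\tau\}.$$

*The lower bound holds already for quadratic costs and a rule that depends only on the time and the label.*

*Proof.* The upper bound follows from (14). For the lower bound, apply an orthogonal transformation so that $b=\|b\|e_1$. Both constructions below have $\ell\ge m/2$, so the last factor in (16) is at least $\tau/(8+\tau)\ge\min\{1,\tau\}/9$.

*a) Scalar costs.* Let $d=1$, with $n$ and $\kappa$ arbitrary. Take $\ell=\lceil m/2\rceil$ and $s=\lfloor n/(\ell+1)\rfloor$. Since $2\le\ell+1\le\min\{n,2m\}$,

$$\frac n{4m}\le s\le\min\Big\{\frac n2,\frac{2n}m\Big\}.$$

Give the $s$ anchors the cost $\varphi(x)=(x-1)^2/(2\kappa)$, and give all other agents the cost $\psi(x)=(x+1)^2/2$. At $\bar x$, the anchors hold $1+\kappa\lambda$ and the others hold $\lambda-1$, where

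$$\lambda=\frac{nB-2s}{n+s(\kappa-1)}\ge0.$$

The gap between these allocations is

$$z_0=\frac{nD}{n+s(\kappa-1)}.\tag{17}$$

Our bounds on $s$ give $z_0\ge Dm/(3\kappa)$ and $sz_0^2\ge mR^2/(36\kappa)$.

We claim that $\psi'(x_i)\ge\varphi'(x_i)$ for all $i$ throughout the test run. This is clear if $\kappa=1$. Otherwise, it means that $x_i\ge\chi$, where $\chi=-(\kappa+1)/(\kappa-1)$ is the point at which the two derivatives agree. It holds initially because $\bar x_i\ge-1$. If $\theta_i\in\{1,1/\kappa\}$ denotes the current curvature of agent $i$, an update of $\{i,j\}$ gives

$$x_i^+-\chi=(1-\theta_i/2)(x_i-\chi)+(\theta_j/2)(x_j-\chi),$$

so the claim follows by induction.

For an anchor $o$ and any agent $j$, we therefore always have $f_o'(x_o)-f_j'(x_j)\le(x_o-x_j)/\kappa$. By (7), averaging over the updating pair gives

$$\mathbb E[x_o^+-x_j^+]=x_o-x_j-\frac{f_o'(x_o)-f_j'(x_j)}{n-1}\ge(1-a)(x_o-x_j).$$

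Iterating proves (15), and Proposition 3 yields

$$\mathcal E_1\ge\frac1{648\,\mathrm e}\cdot\frac m\kappa\,R^2\min\{1,\tau\}.\tag{18}$$

The example embeds in any dimension: add half the squared norm of the remaining coordinates to each cost. This proves the theorem for $n\ge\kappa$.

*b) The case $d\ge2$ and $n<\kappa$.* Let

$$\varepsilon=\sqrt{n/(2\kappa)},\qquad v_\pm=\varepsilon e_1\pm\sqrt{1-\varepsilon^2}\,e_2,\qquad H_\pm=I-(1-1/\kappa)v_\pm v_\pm^\top.$$

Take $\bar f_i(x)=\frac12(x+e_1)^\top H_i(x+e_1)$, with $H_1=H_+$, $H_2=H_-$, and $H_i=I$ for $i\ge3$. Use a single group, with anchor $1$, $\varphi=\bar f_1$ and $\ell=n-1$.

Since $H_\pm^{-1}=I+(\kappa-1)v_\pm v_\pm^\top$, the solution is

$$\bar x_i=-e_1+\lambda H_i^{-1}e_1,\qquad\lambda=\frac{nB}{n+2(\kappa-1)\varepsilon^2}\ge\frac B2.$$

The number $\langle v_+,\bar x_1-\bar x_j\rangle$ equals $(\kappa-1)\varepsilon\lambda$ for $j\ge3$, and $2(1-\varepsilon^2)(\kappa-1)\varepsilon\lambda$ for $j=2$. As $\varepsilon^2<1/2$, both are at least $z_0:=(\kappa-1)\varepsilon B/2$. Since $\kappa>2$, we have $D\le3(\kappa-1)B$, and so $z_0^2\ge R^2/72$.

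The system stays at $(\bar f,\bar x)$ until the first replacement of an agent $j\ne1$. From then on, agents $1$ and $j$ both hold $\varphi$. Because $H_+v_+=v_+/\kappa$, (7) shows that each later update multiplies the conditional mean of $\langle v_+,x_1-x_j\rangle$ by $1-a$. Hence (15) holds, and $\mathcal E_d\ge R^2\min\{1,\tau\}/(1296\,\mathrm e)$. Finally, $1296\,\mathrm e<3600$. ∎

**Remark 2.** Numerical evidence in [1, Appendix B] suggests that, for fixed $b$ and $\kappa$, the largest squared displacement caused by one replacement tends to $(\kappa+1)^2$ as $n\to\infty$. The bound of [2] tends to $4(\kappa+1)^2$. The conjectured limit is correct. Indeed $D\to\kappa+1$, so Proposition 2 gives the upper bound. Conversely, suppose that all agents hold $\psi$ and one of them is replaced by an agent with cost $\varphi$. By (17) with $s=1$, the optimal allocation at that label moves by $(n-1)D/(n+\kappa-1)$, which tends to $\kappa+1$.

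Scalar systems with $n<\kappa$ behave differently. Their minimizers lie in a smaller set, and the noise caused by the random choice of pairs can dominate the error. The next theorem is proved in the Appendix.

**Theorem 3.** *Under Assumptions 1 and 2, let $d=1$ and $n\ge3$, and set*

$$\Phi=\frac m\kappa\,R^2\min\{1,\tau\}+n\kappa\min\{1,\rho\}.$$

*Then $\mathcal E_1\ge\Phi/2000$. Moreover, $\mathcal E_1\le384\,\Phi$ if $n\ge\kappa$, or if $\rho\le1/\kappa$, or if $\rho\ge1$.*

In particular, Theorem 3 gives the exact order on the whole range $\rho<1/((n-1)\kappa)$ covered by [1].

## V. Conclusion

We have determined the worst-case asymptotic error of RCD in an open system up to universal constants, for all parameters when $d\ge2$ and for all $n\ge\kappa$ when $d=1$. In a large system, the error per agent does not grow with $n$. It increases linearly with the replacement rate until $\rho$ reaches order $\kappa^{-2}$, and then saturates.

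For scalar costs with $3\le n<\kappa$ and $1/\kappa<\rho<1$, Theorem 1 still applies, but we have not proved an upper bound of order $\Phi$. Two other questions are lower bounds on sparse graphs, and the error when arriving costs are drawn from a fixed distribution, since the rules used in Theorem 2 vary with time.

## References

[1] C. Monnoyer de Galland, R. Vizuete, J. M. Hendrickx, P. Frasca, and E. Panteley, "Random coordinate descent algorithm for open multi-agent systems with complete topology and homogeneous agents," *IEEE CDC*, 2021. arXiv:2109.14510.

[2] C. Monnoyer de Galland, R. Vizuete, J. M. Hendrickx, E. Panteley, and P. Frasca, "Random coordinate descent for resource allocation in open multiagent systems," *IEEE Trans. Autom. Control*, vol. 69, no. 11, pp. 7600–7613, 2024. arXiv:2205.10259.

[3] I. Necoara, "Random coordinate descent algorithms for multi-agent convex optimization over networks," *IEEE Trans. Autom. Control*, vol. 58, no. 8, 2013.

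[4] L. Xiao and S. Boyd, "Optimal scaling of a gradient method for distributed resource allocation," *J. Optim. Theory Appl.*, vol. 129, pp. 469–488, 2006.

[5] J. M. Hendrickx and M. G. Rabbat, "Stability of decentralized gradient descent in open multi-agent systems," *IEEE CDC*, 2020. arXiv:2009.05445.

[6] R. Vizuete, C. Monnoyer de Galland, J. M. Hendrickx, P. Frasca, and E. Panteley, "Resource allocation in open multi-agent systems: an online optimization analysis," arXiv:2207.09316, 2022.

[7] L. Madden, S. Becker, and E. Dall'Anese, "Bounds for the tracking error of first-order online optimization methods," arXiv:2003.02400, 2020.

[8] J. M. Hendrickx and S. Martin, "Open multi-agent systems: Gossiping with random arrivals and departures," *IEEE CDC*, 2017.

[9] D. Deplano, N. Bastianello, M. Franceschelli, and K. H. Johansson, "Optimization and learning in open multi-agent systems," arXiv:2501.16847, 2025.

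[10] T. T. Doan, "Distributed time-varying resource allocation in open networks," arXiv:2611.31560, 2026.

[11] Y. Nesterov, *Lectures on Convex Optimization*, 2nd ed., Springer, 2018.

## Appendix

### A. Proof of the lower bound in Theorem 3

Since $648\,\mathrm e+180<2000$, by (18) it suffices to show that $\mathcal E_1\ge n\kappa\min\{1,\rho\}/180$.

Fix a set $A$ of $s=\lfloor n/2\rfloor+1$ labels. For $n\ge3$ we have $(s-1)(n-s)\ge n^2/9$. Agents in $A$ always hold the cost $x^2/(2\kappa)$. Every other agent $j$ holds $(x-\mu_j)^2/2$, where $\mu_j$ is drawn as an independent uniform sign at each replacement of $j$.

Let $\Pi$ be the orthogonal projector onto the vectors of $S_0$ supported on $A$, and let $Z^k=\|\Pi x^k\|^2$. Since $\Pi x^{*,k}=0$, we have $C^k\ge Z^k$. Since $\Pi\nabla f(x)=\Pi x/\kappa$, (7) gives, for one update,

$$\mathbb E Z^+=(1-2a)Z+\mathbb E\|\Pi Q^{ij}\nabla f(x)\|^2.$$

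For $i\in A$ and $j\notin A$,

$$\|\Pi Q^{ij}\nabla f(x)\|^2=\frac{s-1}{4s}\,(x_i/\kappa-x_j+\mu_j)^2.$$

Fix such a pair. Among the first $k$ events, consider the replacements of $j$ and the updates involving $i$ or $j$. Let $F_k$ be the event that there is at least one of these and that the last is a replacement of $j$.

Given $F_k$, the sign $\mu_j$ is uniform and independent of $(x_i^k,x_j^k)$. The square in the last display then has conditional mean at least $1$. An event is an update involving $i$ or $j$ with probability at most $4p_U/n$, so $\lim_k\mathbb P(F_k)\ge\rho/(4+\rho)$. This probability is the same for all $s(n-s)$ pairs, and summing over them gives

$$\mathbb E Z^{k+1}\ge(1-2ap_U)\,\mathbb E Z^k+p_U\frac{(s-1)(n-s)}{2n(n-1)}\,\mathbb P(F_k).$$

As $2a\le1$, it follows that

$$\liminf_k\mathbb E Z^k\ge\frac{\kappa(s-1)(n-s)}{4n}\cdot\frac\rho{4+\rho}\ge\frac{n\kappa\min\{1,\rho\}}{180}.\qquad∎$$

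### B. Proof of the upper bound in Theorem 3

For $n\ge\kappa$ the claim follows from (14). Let $n<\kappa$. Then $\sigma=1$, $\tau=\rho\kappa n$ and $D\ge\kappa B/2$, so

$$\Phi\ge\tfrac14n^2B^2\min\{1,\tau\}+n\kappa\min\{1,\rho\}.\tag{19}$$

The numbers $x_i^*-\mu_i$ all have the sign of the common derivative. Their sum $S=b-\sum_i\mu_i$ satisfies $|S|\le nB$. Hence

$$\|x^*-\mu\|\le nB,\qquad\|x^*\|\le2nB.\tag{20}$$

*Case 1: $\tau\le1$.* By (20), the bounds (10) hold with $2nB$ in place of $R$. The proof of (12) then gives

$$\mathcal E_1\le32\tau(1+2\tau)n^2B^2\le96\,\tau n^2B^2.$$

For the remaining cases, write $\nabla f(x)=\Theta(x-\mu)$ at each time. Here $\Theta$ is diagonal, has entries $\theta_i\in[1/\kappa,1]$, and is determined before the next event.

Define an auxiliary vector $\pi$ that starts at $(1/n,\dots,1/n)$. It is unchanged at replacements, and becomes $(I-Q^{ij}\Theta)\pi$ when the pair $\{i,j\}$ updates. The matrix $I-Q^{ij}\Theta$ is nonnegative and its columns sum to one. So $\pi$ remains a probability vector, and $\|\pi\|\le1$.

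*Case 2: $\tau>1$ and $\rho\le1/\kappa$.* Here $\tau\le n$. Let $v=x-\mu-S\pi\in S_0$.

At an update, $v^+=v-Q^{ij}\Theta v$. This is an RCD step with budget zero for the costs $\theta_iv_i^2/2$, so Proposition 1(i) gives $\mathbb E\|v^+\|^2\le(1-a)\|v\|^2$.

At a replacement of agent $i$, the vector $v$ changes by $t(e_i-\pi)$ for some $|t|\le2$. This change has squared norm at most $8$.

The proof of (12) therefore applies to $v$, with $2$ in place of $R^2$, and gives

$$\limsup_k\mathbb E\|v^k\|^2\le16\tau(1+2\tau)\le48n^2.$$

By (20), $\|x-x^*\|\le\|v\|+2nB$. Hence $\mathcal E_1\le81n^2B^2$.

*Case 3: $\rho\ge1$.* Let $v=x-b\pi\in S_0$. This vector is unchanged at replacements. At an update, $v^+=v-Q^{ij}\Theta(v-\mu)$, which is an RCD step with budget zero for the admissible costs $\theta_i(v_i-\mu_i)^2/2$. Proposition 1(iii) gives

$$\limsup_k\mathbb E\|v^k\|^2\le\frac{3n(\kappa+1)^2}{2\kappa}\le6n\kappa.$$

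By (20), $\|x-x^*\|\le\|v\|+3nB$. Hence $\mathcal E_1\le12n\kappa+18n^2B^2$.

In each case, (19) gives $\mathcal E_1\le384\,\Phi$. ∎
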